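# False Discoveries Occur Early on Every Forward Path

Claude

*Autonomous unpublished manuscript*

**Abstract.** Su, Bogdan and Candès showed that under linear sparsity the Lasso mixes null variables with true ones however strong the effects are, and they traced this to shrinkage. We ask how much better any other path could do. We consider all procedures that admit variables one at a time, scoring each candidate by an arbitrary function of its own column, the response and the columns already admitted. Under a Gaussian design, all of them obey an explicit trade-off between power and false discoveries that does not depend on the signal-to-noise ratio. When $n/p$ exceeds an explicit constant, we determine the best possible trade-off exactly. It is the value of a stopping problem for Brownian motion, and a fast algorithm approaches it. For equal effect sizes the constant is at most $0.73$, and the optimum is a first-passage rule. The main tool is a state equation valid for every such procedure after linearly many adaptive steps, with no regularity assumption on the scores.

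## 1. Introduction

Variable selection in regression is usually done along a path. One starts from the empty model, lets variables in one after another, and trusts the early arrivals most. Forward stepwise regression, least angle regression, the Lasso, boosting and the pathwise algorithms for nonconvex penalties all work this way.

Take the linear model
$$y=X\beta+z$$
with an $n\times p$ Gaussian design, where $n/p\to\delta$ and a fraction $\epsilon$ of the coefficients is nonzero. Su, Bogdan and Candès [16] proved that the Lasso cannot combine a high true positive proportion (TPP) with a low false discovery proportion (FDP), and they found the exact boundary. They also showed that $\ell_0$-penalized least squares selects strong equal effects almost perfectly whenever $\epsilon<\delta$. The contrast led them to identify shrinkage as the cause.

The two methods differ in a second way, however. The Lasso judges each candidate separately against the current fit, whereas the $\ell_0$ method judges sets of candidates together. Suppose we keep the one-at-a-time structure but allow any fit and any score, with unlimited computation and full knowledge of the distribution of effects. *What is the best possible path?*

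It still makes early false discoveries. If the nonzero effects have equal magnitude, then by the time a fraction $u$ of them has entered, a fraction of at least
$$\Phi\left(\Phi^{-1}(u)-\sqrt{\frac{\delta}{\epsilon(1-u)}}\right)-o_{\mathbb P}(1)\tag{1.1}$$
of the nulls has entered too. For example, let $\delta=0.1$ and $\epsilon=0.05$. At half power, every path has an FDP above $46\%$, even for effects so strong that the $\ell_0$ method makes almost no errors.

Our main contribution is the exact optimum over all paths, under a condition on $\delta$. We also separate the two causes of error for very sparse signals. To first order, the best path needs as many observations as the Lasso when the effects are equal, and a third as many when they are uniformly distributed.

## 2. The Forward Trade-off Diagram

### 2.1 Forward procedures and the working model

The entries of $X$ are i.i.d. $\mathcal N(0,1/n)$, and those of $z$ are i.i.d. $\mathcal N(0,\sigma^2)$ with $\sigma>0$. The coefficients are i.i.d. copies of $\Pi$, where $|\Pi|\le M$ and $\mathbb P(\Pi\neq0)=\epsilon\in(0,1)$. We write $\Pi^\star$ for $\Pi$ conditioned to be nonzero. The objects $X,\beta,z$ are independent, and $n/p\to\delta\in(0,\infty)$.

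To allow randomization, let $U$ be an independent seed, and attach an independent uniform label $\omega_j$ to each column. Write $\bar X_j=(X_j,\omega_j)$. After $t$ steps, the entered set is $A_t=\{j_1,\dots,j_t\}$ and the history is $H_t=(U,y,\bar X_{j_1},\dots,\bar X_{j_t})$. A **forward procedure** chooses
$$j_{t+1}=\operatorname*{argmax}_{j\notin A_t}\ \psi_t(\bar X_j;H_t),$$
with ties broken by the labels. The scores $\psi_t$ are arbitrary measurable functions and may depend on $n,p,\Pi,\sigma$.

**Examples.** Marginal screening, orthogonal matching pursuit and forward stepwise have this form by definition. So does any algorithm that updates a fit on the entered columns until some outside column, examined alone, passes a test. Its score is minus the time at which the candidate would pass if it had no competitors. This covers the order of first entry for the Lasso, least angle regression, componentwise boosting, forward–backward selection and pathwise coordinate descent for SCAD or MC+, as well as their versions with other losses.

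**What is counted.** A variable counts as discovered from its first entry onward. This is the ranking used by sequential tests and by the knockoff statistic in [21]. Some such convention is needed, since a procedure could otherwise admit every column and then run an arbitrary estimator.

### 2.2 Main result

Let $\mathrm{TPP}(t)$ be the fraction of signals lying in $A_t$, and $\mathrm{FPR}(t)$ the fraction of nulls lying in $A_t$. Let $\mathrm{FDP}(t)$ be the fraction of $A_t$ that is null. The curves $0<\underline q\le q^\circ$ and the finite constant $\delta_\Pi$ are defined in Section 2.3.

**Theorem 2.1.** *Assume the working model and fix $\eta>0$.*

*(a) For **every forward procedure**, with probability tending to one,*
$$\mathrm{FDP}(t)\ge\underline q(\mathrm{TPP}(t))-\eta\quad\text{for all }t\text{ with }\eta\le \mathrm{TPP}(t)\le1-\eta.$$
*The curve $\underline q$ depends neither on $\sigma$ nor on the scale of $\Pi$.*

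*(b) If $\delta\ge\delta_\Pi$, the same inequality holds with $q^\circ$ in place of $\underline q$.*

*(c) The curve $q^\circ$ is **attainable** for every $\delta$. For each $u\in(0,1)$, some forward procedure has $\mathrm{FDP}\le q^\circ(u)+\eta$ when its TPP first reaches $u$, with probability tending to one. It uses a bounded number of multiplications by $X$ and $X^\top$.*

For $\delta\ge\delta_\Pi$, then, $q^\circ$ is the exact boundary of what forward paths can achieve.

### 2.3 The boundary curves

A false positive rate $f$ at power $u$ corresponds to the FDP
$$q=\frac{(1-\epsilon)f}{(1-\epsilon)f+\epsilon u}.$$
We define $\underline q$ and $q^\circ$ through their false positive rates $\underline f$ and $f^\circ$.

Let $Q$ be the quantile function of $|\Pi^\star|$, and put $e(u)=\int_0^{1-u}Q(s)^2\,ds$. Let $f_0(u)\in(0,1)$ solve
$$\mathbb E\,\Phi\left(|\Pi^\star|\sqrt{\frac{\delta}{\epsilon\, e(u)}}+\Phi^{-1}(f_0(u))\right)=u,\tag{2.1}$$
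and set $\underline f(u)=\sup_{v\le u}f_0(v)$. For equal magnitudes, $f_0$ is the main term in (1.1).

For the exact curve, consider one coefficient $\beta\sim\Pi$ observed through
$$Y_\gamma=\beta\gamma+B_\gamma,\qquad\gamma\ge0,$$
where $B$ is an independent Brownian motion. Let $\mu_\gamma$ and $v_\gamma$ be the posterior mean and variance of $\beta$ at time $\gamma$. A *rule* $S$ is a randomized stopping time of $Y$ with values in $[0,\infty]$. Its risk is
$$D_S(\gamma)=\mathbb E\big(\beta-\mu_\gamma\mathbf 1\{S\le\gamma\}\big)^2=\mathbb Ev_\gamma+\mathbb E[\mu_\gamma^2;\,S>\gamma].$$
This is the smallest risk of an estimator that must equal zero before time $S$. Call the pair $(S,\Gamma)$ *admissible* if
$$\sigma^2+\frac{D_S(\gamma)}{\delta}\le\frac1\gamma\qquad\text{for all }0<\gamma\le\Gamma.\tag{2.2}$$
The inequality is automatic up to $\gamma_0=(\sigma^2+\mathbb E\Pi^2/\delta)^{-1}$. Finally, set
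$$f^\circ(u)=\inf\big\{\mathbb P(S\le\Gamma\mid\beta=0):\ (S,\Gamma)\text{ admissible},\ \mathbb P(S\le\Gamma\mid\beta\ne0)\ge u\big\}$$
and
$$\delta_\Pi=\sup_{0<\gamma\le\sigma^{-2}}\gamma^2\,\mathbb Ev_\gamma^2.$$

### 2.4 Equal effect sizes

For the prior used in the $\ell_0$ theorem of [16], a single rule solves the stopping problem at all power levels.

**Theorem 2.2.** *Let $\Pi^\star=M>0$. Then $\delta_\Pi\le1.46\sqrt{\epsilon(1-\epsilon)}\le0.73$ for all $M$ and $\sigma$.*

*Suppose $\delta\ge\delta_\Pi$, and let $\bar\gamma$ be the smallest root of $\sigma^2+\mathbb Ev_\gamma/\delta=1/\gamma$. There is an extended real-valued boundary $\vartheta$ such that*
$$S^\circ=\inf\{\gamma\ge\gamma_0:Y_\gamma>\vartheta(\gamma)\}$$
*satisfies (2.2) with equality on $[\gamma_0,\bar\gamma)$. As $\gamma$ runs over this interval, the points*
$$\big(\mathbb P(S^\circ\le\gamma\mid\beta=M),\ \mathbb P(S^\circ\le\gamma\mid\beta=0)\big)$$
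*trace the graph of $f^\circ$ over $[0,1)$.*

The proof constructs $\vartheta$ as the limit of a one-dimensional recursion. At each step one lets the surviving mass diffuse, then cuts off its upper tail until (2.2) is an equality.

### 2.5 Technical novelties and comparisons with other works

The trade-off of [16] has been refined for the Lasso [19, 20] and extended to SLOPE [2]. Hamming errors of several methods, including forward selection, are compared in a sparser regime in [10]. These works analyze specified estimators.

The closest work is that of Su [15]. He found the rank of the *first* false variable for forward stepwise, the Lasso and least angle regression, and explained it by the noise from signals not yet selected. That rank is $o(p)$. We build on his explanation and obtain a sharp result for the bulk of the path, over all scores at once.

Optimality over a class of algorithms is known for first-order methods with a bounded number of iterations and Lipschitz updates [3, 12]. Those results do not apply here. A forward procedure takes order $p$ steps, may be discontinuous, and may spend exponential time on the columns it has seen. At the last step, our state equation reduces to the known fixed-point equation for the full Bayes posterior [14]. The procedure in part (c) is an instance of approximate message passing (AMP), close in spirit to adaptive successive decoding [9].

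The main difficulty is that changing one entered column can change the entire subsequent path, so leave-one-out arguments fail. We show instead that every posterior distribution a forward procedure can produce is close to one of $e^{O(n)}$ candidates. A union bound then shows that almost all null columns behave like fresh random directions, even after the procedure has used them.

Several ingredients are borrowed: Gaussian pinning [6], weak regularity [7], the Gaussianity of random projections [5], and Subag's use of many replicas to obtain uniform concentration [17]. Theorem 2.2 adapts Anulova's construction for the inverse first-passage problem [1] and the barrier comparison of [4].

## 3. How Much Is Due to Shrinkage?

### 3.1 Performance in the sparse limit

Define
$$\rho=\sup_{x>0}\ x^{-2}\,\mathbb E\big[\Pi^{\star2};\,|\Pi^\star|\le x\big]\in(0,1].$$
The next result needs no condition involving $\delta_\Pi$.

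**Theorem 3.1.** *Fix $\Pi^\star$ and $C>0$. Let $\epsilon\to0$ with $\delta=2C\epsilon\log(1/\epsilon)$ and $\sigma^2\log(1/\epsilon)\to0$.*

*(a) If $C<\rho$, there is $u_0<1$ such that $\underline q(u)\to1$ for all $u\in(u_0,1)$. If $|\Pi^\star|$ is constant, one can take $u_0=0$.*

*(b) If $C>\rho$, then $q^\circ(u)\to0$ for all $u\in(0,1)$.*

By Theorem 2.1(a) and (c), the threshold for nearly perfect forward selection of $k=\epsilon p$ signals is therefore $n=2\rho\,k\log(p/k)$. A similar truncated moment governs AMP under sublinear sparsity [18].

For the Lasso with $C<1$, the power limit in [16, Lemma C.2] tends to $C$ whatever the prior, because the Donoho–Tanner sparsity is asymptotic to $\delta/(2\log(1/\delta))$. The Lasso thus needs $C\ge1$. Equal magnitudes give $\rho=1$, so removing shrinkage gains nothing at this order. Uniform magnitudes on $[0,M]$ give $\rho=1/3$.

### 3.2 A heuristic explanation

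The following picture is not used in the proofs. Given a fit $\hat\beta$, a suitably corrected residual correlation measures $\beta_j$ with noise variance
$$1/\gamma=\sigma^2+\|\beta-\hat\beta\|^2/n.$$
A good fit can remove the shrinkage of entered coefficients, but it cannot subtract the effect of a column it has not seen.

As the fit improves, the evidence on each waiting variable accumulates like a Brownian motion with drift $\beta_j$. All these motions share the clock $\gamma$. Each variable would benefit from waiting for more evidence, but the clock advances only when some variables are admitted. Constraint (2.2) says how many decisions have to be made early.

## 4. Discussion

Early false discoveries are a property of one-at-a-time entry. For $\delta\ge\delta_\Pi$, exponential computation on the entered columns does no better than message passing. To escape the trade-off, a method must combine information across columns that have not entered, or rank variables by something other than their arrival, as the thresholded Lasso does [22].

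Three cases remain open. For $\delta<\delta_\Pi$, we only place the optimum between $\underline q$ and $q^\circ$: the state equation still holds there, but the clock might jump between its solutions. Our bounds hold for every $\sigma>0$, but the proof does not cover $\sigma=0$. We have also not treated unbounded priors.

## References

1. S. V. Anulova. On Markov stopping times with a given distribution for a Wiener process. *Theory Probab. Appl.* 25, 1980.
2. Z. Bu, J. Klusowski, C. Rush, W. Su. Characterizing the SLOPE trade-off. arXiv:2105.13302.
3. M. Celentano, A. Montanari, Y. Wu. The estimation error of general first order methods. *COLT*, 2020.
4. A. De Masi, P. Ferrari, E. Presutti, N. Soprano-Loto. Hydrodynamics of the $N$-BBM process. In *Stochastic Dynamics Out of Equilibrium*, 2019.
5. P. Diaconis, D. Freedman. Asymptotics of graphical projection pursuit. *Ann. Statist.* 12, 1984.
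6. A. El Alaoui, A. Montanari. An information-theoretic view of stochastic localization. *IEEE Trans. Inform. Theory* 68, 2022.
7. A. Frieze, R. Kannan. Quick approximation to matrices and applications. *Combinatorica* 19, 1999.
8. A. Javanmard, A. Montanari. State evolution for general approximate message passing algorithms, with applications to spatial coupling. *Inf. Inference* 2, 2013.
9. A. Joseph, A. Barron. Fast sparse superposition codes have near exponential error probability for $R<\mathcal C$. *IEEE Trans. Inform. Theory* 60, 2014.
10. Z. T. Ke, L. Wang. A comparison of Hamming errors of representative variable selection methods. arXiv:2203.15075.
11. L. Le Cam, G. L. Yang. *Asymptotics in Statistics*. Springer, 2000.
12. A. Montanari, Y. Wu. Statistically optimal first order algorithms: a proof via orthogonalization. arXiv:2201.05101.
13. M. Payaró, D. Palomar. Hessian and concavity of mutual information, differential entropy, and entropy power in linear vector Gaussian channels. *IEEE Trans. Inform. Theory* 55, 2009.
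14. G. Reeves, H. Pfister. The replica-symmetric prediction for random linear estimation with Gaussian matrices is exact. *IEEE Trans. Inform. Theory* 65, 2019.
15. W. Su. When is the first spurious variable selected by sequential regression procedures? *Biometrika* 105, 2018.
16. W. Su, M. Bogdan, E. Candès. False discoveries occur early on the Lasso path. *Ann. Statist.* 45, 2017. arXiv:1511.01957.
17. E. Subag. Free energy landscapes in spherical spin glasses. arXiv:1804.10576.
18. K. Takeuchi. Generalized approximate message-passing for compressed sensing with sublinear sparsity. Preprint, 2024.
19. H. Wang, Y. Yang, Z. Bu, W. Su. The complete Lasso tradeoff diagram. arXiv:2007.11078.
20. H. Wang, Y. Yang, W. Su. The price of competition: effect size heterogeneity matters in high dimensions. arXiv:2007.00566.
21. A. Weinstein, R. Barber, E. Candès. A power and prediction analysis for knockoffs with Lasso statistics. arXiv:1712.06465.
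22. A. Weinstein, W. Su, M. Bogdan, R. Barber, E. Candès. A power analysis for model-X knockoffs with $\ell_p$-regularized statistics. arXiv:2007.15346.

## Appendix A. Road Map to the Proofs

**Step 1.** Appendix B shows that every forward procedure behaves like a rule. Fix $\alpha\in(0,1-\epsilon)$ and represent $\Pi$ as a mixture: zero with probability $\alpha$, and a draw from a prior $\Pi_\alpha$ otherwise. Let $D_S^\alpha$ be $1-\alpha$ times the risk of $S$ under $\Pi_\alpha$. Then
$$\mathbb E[\beta^2;S>\gamma]\le D_S^\alpha(\gamma),\qquad D_S(\gamma)\le D^\alpha_S(\gamma)+\alpha M^2.\tag{A.1}$$
The second bound follows by using the estimator for $\Pi_\alpha$ under the prior $\Pi$.

Fix an integer $J$ and put $t_i=\lfloor ip/J\rfloor$ for $0\le i\le J$.

**Lemma A.1 (state equation).** *For any sequence of forward procedures, let $(u_i,f_i)_{i\le J}$ be a subsequential limit in law of $(\mathrm{TPP}(t_i),\mathrm{FPR}(t_i))_{i\le J}$. For almost every value of this limit, there are times $\gamma_0<\gamma_1<\dots<\gamma_J\le\sigma^{-2}$ and a rule $S$, uniformly distributed on $\{\gamma_1,\dots,\gamma_J\}$ under $\Pi$, such that*
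$$u_i=\mathbb P(S\le\gamma_i\mid\beta\ne0),\qquad f_i=\mathbb P(S\le\gamma_i\mid\beta=0),\qquad\frac1{\gamma_i}=\sigma^2+\frac{D_S^\alpha(\gamma_i)}\delta.$$

**Step 2.** Appendix C deduces the lower bounds and turns admissible rules back into procedures.

**Step 3.** Appendices D and E analyze the stopping problem.

We use the following standard identity [13]. If a random vector is observed in a Gaussian channel of signal-to-noise ratio $\lambda$, with posterior covariance $\Sigma_\lambda$, then
$$\frac{d}{d\lambda}\mathbb E\operatorname{tr}\Sigma_\lambda=-\mathbb E\|\Sigma_\lambda\|_F^2.\tag{A.2}$$
We also use Le Cam's first and third lemmas [11], and the boundedness of all moments of $\|X\|_{\mathrm{op}}$.

## Appendix B. For All Forward Procedures Simultaneously

Call each column a *probe* independently with probability $\alpha$. Probes have coefficient zero, and the other coefficients are drawn from $\Pi_\alpha$. This does not change the model, and the procedure is not told the set $N$ of probes.

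Let $\mathcal G_i$ be generated by $N$, the indices $j_1,\dots,j_{t_i}$ and $H_{t_i}$. Set
$$m_i=\mathbb E[z\mid\mathcal G_i],\qquad\hat\gamma_i=\frac{\|m_i\|^2}{n\sigma^4},\qquad\gamma_*=\sigma^{-2}.$$
Let $K_i$ be the set of labelled columns that would have lost at each of the first $t_i$ steps. It is determined by $H_{t_i}$. Conditioning on $\mathcal G_i$ imposes exactly two constraints on the unseen variables: $y=X\beta+z$, and $\bar X_j\in K_i$ for $j\notin A_{t_i}$. In particular, $X_N$ and $z$ are conditionally independent given $\mathcal G_i$.

**Pinning.** Split off an independent $\mathcal N(0,aI)$ summand of $z$. Revealing it is equivalent to observing $z$ in a Gaussian channel with $\lambda=a/(\sigma^2(\sigma^2-a))$. Integrating (A.2), conditionally on each $\mathcal G_i$, gives a $\lambda\le n^{-1/2}$ at which the expected squared Frobenius norms of the $J+1$ posterior covariances sum to at most $(J+1)\sigma^2n^{3/2}$.

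Move this summand into the seed $U$, and let the procedure add it back to the response. The path is unchanged, and $\sigma$ changes by $o(1)$, which we suppress in the notation. We may therefore assume that $\mathbb E\|\operatorname{Cov}(z\mid\mathcal G_i)\|_F^2=o(n^2)$.

By Chebyshev's inequality,
$$x^\top(z-m_i)=o_{\mathbb P}(n)\quad\text{for every }\mathcal G_i\text{-measurable }x\text{ with }\|x\|=O_{\mathbb P}(\sqrt n).\tag{B.1}$$
If $z'$ is a conditionally independent copy of $z$, we also get
$$(z-m_i)^\top(z'-m_i)=o_{\mathbb P}(n),\qquad\|z-m_i\|^2/n=s_i^2+o_{\mathbb P}(1),\tag{B.2}$$
where $s_i^2=\sigma^4(\gamma_*-\hat\gamma_i)_+$. The second relation follows from (B.1) with $x=m_i$, which also shows that $\hat\gamma_i\le\gamma_*+o_{\mathbb P}(1)$.

**A tagged column.** Let $\mathbb P_0=\mathbb P(\cdot\mid1\in N)$ and $\mathbb P_1=\mathbb P(\cdot\mid1\notin N)$. Put $\tilde z=z+\beta_1X_1$ and $Z=X_1^\top\tilde z/\sigma^2$. The path is a function of
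$$\mathcal D=(U,\bar X_1,\dots,\bar X_p,\beta_2,\dots,\beta_p,N\setminus\{1\},\tilde z).$$
Relative to the product of the $\mathbb P_0$-law of $\mathcal D$ and $\Pi_\alpha(db)$, the $\mathbb P_1$-law of $(\mathcal D,\beta_1)$ has density
$$\exp\big(bZ-b^2\gamma_*\|X_1\|^2/2\big).\tag{B.3}$$
Under $\mathbb P_0$, $Z$ is asymptotically $\mathcal N(0,\gamma_*)$. So (B.3) converges in law to a positive variable of mean one. It is therefore uniformly integrable, and the two laws of $\mathcal D$ are mutually contiguous.

Let $m_i^+$ be the value the posterior mean would take on the observed history if column 1 were a probe, and $m_i^-$ its value if column 1 were not. Both are $\mathcal G_i$-measurable functions of $\mathcal D$. Apply (B.1) to $x=m_i^+-m_i^-$ under each of $\mathbb P_0$ and $\mathbb P_1$, use contiguity, and subtract. This gives
$$\|m_i^+-m_i^-\|^2=o_{\mathbb P}(n).\tag{B.4}$$

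Under $\mathbb P_0$, the run with column 1 deleted is independent of $\bar X_1$. It agrees with the actual run for as long as column 1 stays out. This has two consequences. First, by (B.4) and contiguity,
$$X_1^\top(m_i^+-m_i^-)\,\mathbf 1\{1\notin A_{t_i}\}=o_{\mathbb P}(1).\tag{B.5}$$
Second, let $|K_i|$ be the probability that a fresh labelled column lies in $K_i$. Then $\mathbb P_0(1\notin A_{t_i},|K_i|<c)\le c$. By exchangeability, the same event has $\mathbb P$-probability $(1-t_i/p)\,\mathbb P(|K_i|<c)$. Uniform integrability of (B.3) gives
$$\lim_{c\to0}\limsup_n\mathbb P(|K_i|<c)=0\qquad(i<J).\tag{B.6}$$

We need two auxiliary lemmas, which are proved in Section B.1. For measurable $\kappa:\mathbb R^n\to[0,1]$ and $s\le p$, define
$$P_{\kappa,s}(\zeta)=\mathbb E\Big[\prod_{j\le s}\kappa(X_j)\,\exp\Big(-\Big\|\zeta-\sum_{j\le s}b_jX_j\Big\|^2\Big/\sigma^2\Big)\Big],$$
where the $b_j$ are independent draws from $\Pi_\alpha$.

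**Lemma B.1.** *Given $a,c,C_0>0$, there are a constant $C$ and, for large $n$, a deterministic family $\mathcal F$ of at most $e^{Cn}$ functions with the following property. If $\mathbb E\kappa(X_1)\ge c$, then $\log P_{\kappa,s}$ is within $an$ of a member of $\mathcal F$, uniformly on $\|\zeta\|\le C_0\sqrt n$.*

**Lemma B.2.** *Fix $\theta\in\mathbb R^2$ and let $x=\theta_1X_1+\theta_2X_2$. On the event $\{1,2\in N\}$,*
$$\mathbb E\big[e^{\imath x^\top(z-m_i)}\mid\mathcal G_i,X_N\big]=e^{-\|\theta\|^2s_i^2/2}+o_{\mathbb P}(1).$$

The point of Lemma B.2 is that the two probes may already have entered.

**Proof of Lemma A.1.** Put
$$\Xi=(\hat\gamma_i,\mathrm{TPP}(t_i),\mathrm{FPR}(t_i))_{i\le J},\qquad I=\min\{i:1\in A_{t_i}\},\qquad Y_i^\pm=X_1^\top m_i^\pm/\sigma^2.$$
By exchangeability and the bound $\mathbb E\|X^\top m_i\|^2=O(n)$, the variable $Y_i^+$ is bounded in $L^2(\mathbb P_0)$ and $Y_i^-$ is bounded in $L^2(\mathbb P_1)$. By contiguity, both are tight under both laws.

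Pass to a subsequence along which $(\Xi,I,Y^+,Y^-,Z)$ has a limit law $\mathbb Q_0$ under $\mathbb P_0$. In the limit, write $\Xi=(\gamma_i,u_i,f_i)_i$. By (B.4), the vector is a function of $\mathcal D$ up to $o_{\mathbb P}(1)$. Its limit under $\mathbb P_1$, jointly with $b=\beta_1$, is thus
$$\mathbb Q_1=e^{bZ-b^2\gamma_*/2}\,(\mathbb Q_0\otimes\Pi_\alpha).$$
Let $\mathcal P_i=(Y_l^+,Y_l^-,\mathbf 1\{I\le l\})_{l\le i}$ be the past of the tagged column.

*The tagged column sees a Brownian motion.* Fix $\theta\in\mathbb R$ and a bounded continuous real function $g$. For each probe $j$, let $g_j$ be $g(\mathcal P_i)$ computed with column $j$ tagged. It is measurable with respect to $(\mathcal G_i,X_N)$. Let
$$d_j=e^{\imath\theta X_j^\top(z-m_i)/\sigma^2}-e^{-\theta^2(\gamma_*-\hat\gamma_i)_+/2}.$$
Lemma B.2 gives $\mathbb E[d_1\bar d_2\mid\mathcal G_i,X_N]=o_{\mathbb P}(1)$ on $\{1,2\in N\}$. Hence $p^{-1}\sum_{j\in N}g_jd_j\to0$ in $L^2$.

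Multiply by a bounded continuous function of $\Xi$, take expectations, and use exchangeability. We find that under $\mathbb Q_0$, given $\Xi$, the variable $Z-Y_i^+$ is $\mathcal N(0,\gamma_*-\gamma_i)$ and independent of $\mathcal P_i$. The same argument, with the law of large numbers for $(X_j^\top z)_{j\in N}$, shows that $Z\sim\mathcal N(0,\gamma_*)$ given $\Xi$.

Now divide characteristic functions. It follows that $Y_0^+\sim\mathcal N(0,\gamma_0)$, that $\gamma_{i+1}\ge\gamma_i$, and that $Y^+_{i+1}-Y^+_i$ is $\mathcal N(0,\gamma_{i+1}-\gamma_i)$ independently of $\mathcal P_i$. So, given $\Xi$, the sequence $Y^+$ is a Brownian motion sampled at the times $\gamma_i$, and $S=\gamma_I$ is a rule. Under $\mathbb Q_1$, given $\Xi$, we have $b\sim\Pi_\alpha$ and the motion has drift $b$.

*The error rates.* For bounded continuous $F$, exchangeability gives
$$\mathbb E\Big[F(\Xi)\,\frac{|\{j\in A_{t_i}:\beta_j\ne0\}|}p\Big]=\mathbb E[F(\Xi);\,I\le i,\ \beta_1\ne0].$$
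The same holds for the nulls. Passing to the limit yields
$$u_i=\mathbb Q_1(I\le i\mid b\neq0,\Xi),\qquad f_i=\mathbb Q_0(I\le i\mid\Xi).$$
Counting the entered variables gives $\epsilon u_i+(1-\epsilon)f_i=i/J$.

*The clock.* For $j\in A_{t_i}\setminus N$, let $\hat\beta_j$ be the scalar posterior mean under $\Pi_\alpha$ at time $\hat\gamma_i$ and position $Y_i^+$, computed with column $j$ tagged. Set $\hat\beta_j=0$ for all other $j$. The vector $y-X\hat\beta$ is $\mathcal G_i$-measurable, so (B.1) gives
$$\sigma^2-\sigma^4\hat\gamma_i+\frac1n\sum_{j\notin N}(\beta_j-\hat\beta_j)\,X_j^\top(z-m_i)=o_{\mathbb P}(1).$$
The left side and each summand are bounded in $L^2$. Under $\mathbb P_1$,
$$X_1^\top(z-m_i)=\sigma^2(Z-Y_i^-)-\beta_1\|X_1\|^2.$$
Test against $F(\Xi)$ and pass to the limit. With $\hat b=\mathbf 1\{I\le i\}\,\mathbb E_{\mathbb Q_1}[b\mid\mathcal P_i,\Xi]$, we obtain
$$\sigma^2-\sigma^4\gamma_i+\frac{1-\alpha}\delta\,\mathbb E_{\mathbb Q_1}\big[(b-\hat b)\big(\sigma^2(Z-Y_i^-)-b\big)\mid\Xi\big]=0.$$

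Given $(b,\mathcal P_i,\Xi)$, the second factor has mean $\sigma^2(Y_i^+-Y_i^-)-\sigma^2\gamma_ib$. The term $Y_i^+-Y_i^-$ contributes nothing. Indeed, on $\{I>i\}$ it vanishes by (B.5), while on $\{I\le i\}$ the factor $b-\hat b$ is centered given $(\mathcal P_i,\Xi)$. Since $b-\hat b$ is also orthogonal to $\hat b$,
$$\frac1{\gamma_i}=\sigma^2+\frac{1-\alpha}\delta\,\mathbb E_{\mathbb Q_1}[(b-\hat b)^2\mid\Xi].$$

At $i=0$ this agrees with the earlier definition of $\gamma_0$. If $\gamma_i=\gamma_{i+1}$, the equations at $i$ and $i+1$ would force the posterior mean to vanish on $\{I=i+1\}$. This is impossible, because the event has positive probability and the posterior mean is strictly increasing in $Y_i^+$. The times are therefore distinct, and the last display is the state equation. ∎

### B.1 Proofs of auxiliary lemmas

**Proof of Lemma B.1.** Allow the $s$ factors to use different $[0,1]$-valued functions, each with mean at least $c$. Their product has mean at least $c^p$. For a large constant $C'$, we have $\mathbb P(\|\sum b_jX_j\|>C'\sqrt n)\le c^p/2$. Every such hybrid $P$ therefore obeys
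$$e^{-C_1n}\le P(\zeta)\le1\qquad\text{for }\|\zeta\|\le C_0\sqrt n.\tag{B.7}$$

Let $e_h=\exp(\sqrt n\,h^\top X_1-\|h\|^2/2)$, so that $\mathbb Ee_h^2=\mathbb Ee_h^{-1}=e^{\|h\|^2}$. For a subspace $\mathcal V$, let $\bar\kappa$ be the conditional mean of $\kappa(X_1)$ given the projection of $X_1$ on $\mathcal V$. Given $C_3$ and $a'>0$, some $\mathcal V$ of dimension $d\le e^{C_3^2}/a'^2$ satisfies
$$|\mathbb E(\kappa-\bar\kappa)e_h|\le a'\quad\text{for all }\|h\|\le C_3.\tag{B.8}$$
To see this, start from $\mathcal V=\{0\}$. Adjoining a violating $h$ raises $\mathbb E\bar\kappa^2$ by at least $a'^2e^{-C_3^2}$, and $\mathbb E\bar\kappa^2$ never exceeds one. By Cauchy–Schwarz, both $\mathbb E\kappa e_h$ and $\mathbb E\bar\kappa e_h$ are at least $c^2e^{-C_3^2}$.

We now replace $\kappa$ by $\bar\kappa$, one factor at a time. To treat the first factor, condition on $b_1$ and on the other pairs $(b_j,X_j)$, and put $r=\zeta-\sum_{j\ge2}b_jX_j$. The integral over $X_1$ is at most $\exp(-\|r\|^2/(\sigma^2+2M^2/n))$. For a large $C_2$, the region $\|r\|>C_2\sqrt n$ thus contributes at most $e^{-2C_1n}$, which is negligible by (B.7).

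On the remaining region, $h=2b_1r/(\sigma^2\sqrt n)$ has norm at most a constant $C_3$. There the integral over $X_1$ equals
$$\exp\Big(-\frac{\|r\|^2+b_1^2}{\sigma^2}+\frac{\|h\|^2}2\Big)\big(\mathbb E\kappa e_h+o(1)\big).$$
The $o(1)$ is uniform, by Cauchy–Schwarz and $\|X_1\|^2\to1$. By (B.8), each replacement changes $\log P$ by $O(a')+o(1)$. For small $a'$ and large $n$, it follows that $|\log P_{\kappa,s}-\log P_{\bar\kappa,s}|\le an/2$ on the ball.

The gradient of $\log P_{\bar\kappa,s}$ is $-2/\sigma^2$ times the mean of $r'=\zeta-\sum_j b_jX_j$ under the normalized integrand. Under that measure, $e^{\|r'\|^2/\sigma^2}$ has mean at most $e^{C_1n}$. By Jensen's inequality, the gradient is $O(\sqrt n)$.

Moreover, $P_{\bar\kappa,s}$ is invariant under orthogonal maps fixing $\mathcal V$ pointwise. So $n^{-1}\log P_{\bar\kappa,s}$ is a bounded Lipschitz function of $d+1$ numbers: the coordinates of $\zeta/\sqrt n$ in $\mathcal V$, and its distance to $\mathcal V$. Such functions have a net of bounded size. The orthonormal frames of $\mathcal V$ have a net of size $e^{O(n)}$. Combining the two nets gives $\mathcal F$. ∎

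**Proof of Lemma B.2.** Let $z^\dagger\sim\mathcal N(0,\sigma^2I)$ be independent of everything, and put $w=(z+z^\dagger)/2$. Then $w$ and $z-w$ are independent $\mathcal N(0,\sigma^2I/2)$. Given $\mathcal G_i$, the density of $w$ is proportional to
$$e^{-\|w\|^2/\sigma^2}\int P_{\kappa,s}(y-X_Bb-w)\,\Pi_\alpha^{\otimes B}(db).\tag{B.9}$$
Here $B=A_{t_i}\setminus N$, $s=p-|A_{t_i}\cup N|$, and $\kappa(x)$ is the Lebesgue measure of $\{\omega:(x,\omega)\in K_i\}$. When $i=J$, we have $s=0$ and take $\kappa=1$.

Let $\nu$ be this law conditioned on $\|w\|\le\sigma\sqrt n$. The conditioning changes it by $o_{\mathbb P}(1)$ in total variation.

*There are few possible posteriors.* By (B.6), for suitable $c$ and $C_0$ the following holds outside an event of arbitrarily small probability: $\mathbb E\kappa\ge c$, and all arguments of $P_{\kappa,s}$ used in $\nu$ have norm at most $C_0\sqrt n$. Lemma B.1 then gives
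$$\nu\le e^{2an}\,\nu_{B,F}\quad\text{for some }F\in\mathcal F,\tag{B.10}$$
where $\nu_{B,F}$ is defined like $\nu$ with $e^F$ in place of $P_{\kappa,s}$.

As $B\subseteq N^c$ and $F$ vary, there are at most $2^pe^{Cn}$ measures $\nu_{B,F}$. The whole family is determined by $(y,N,X_{N^c})$. Given these variables, the columns of $X_N$ are i.i.d. Gaussian.

*A fixed posterior is very unlikely to be bad.* Split the probes into disjoint pairs, of which there are at least $\alpha p/3$ with high probability. Each pair gives a vector $x\sim\mathcal N(0,\|\theta\|^2I/n)$.

For vectors $w^1,\dots,w^L$ of norm at most $\sigma\sqrt n$, with average $\bar w$, put $\hat\tau^2=\|w^1-w^2\|^2/(2n)$ and
$$\Delta(x)=\Big|\frac1L\sum_le^{\imath x^\top(w^l-\bar w)}-e^{-\|\theta\|^2\hat\tau^2/2}\Big|.$$
Call the tuple *regular* if all $\|w^l-w^{l'}\|^2/(2n)$ with $l\ne l'$ are within $\iota_n$ of $\hat\tau^2$, where $\iota_n\to0$ slowly. Fix $\xi>0$, and call the tuple *bad* if $\Delta>\xi$ for more than a fraction $\xi$ of the pairs.

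For a fixed regular tuple, the Gaussian vector $(x^\top(w^l-\bar w))_l$ has, up to $o(1)$, the covariance of $(\|\theta\|\hat\tau(g_l-\bar g))_l$, where the $g_l$ are i.i.d. standard normal. Hoeffding's inequality and the Gaussian tail of $\bar g$ give $\mathbb P(\Delta>\xi)\le e^{-c_1L}$, for large $L$ and then large $n$. The constant $c_1>0$ depends only on $\xi,\theta,\sigma$. The pairs are independent, so a fixed regular tuple is bad with probability at most $2^pe^{-c_1L\xi\alpha p/3}$.

*The union bound.* Now draw $w^1,\dots,w^L$ independently from $\nu$. The probability that (B.10) holds and that the tuple is regular and bad is at most
$$2^pe^{Cn}\cdot e^{2anL}\cdot2^pe^{-c_1L\xi\alpha p/3}+o(1).$$
Choose $a<c_1\xi\alpha/(12\delta)$, which fixes $C$. The bound then tends to zero for every sufficiently large $L$.

By (B.2), the tuple is regular with high probability, and $\hat\tau^2=(s_i^2+\sigma^2)/4+o_{\mathbb P}(1)$. So the average of $\Delta$ over the pairs is at most $3\xi$, with probability arbitrarily close to one.

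Also by (B.2), $\|\bar w-m_i/2\|^2/n\le\sigma^2/L+o_{\mathbb P}(1)$. Since $\|X\|_{\mathrm{op}}$ is bounded with high probability, replacing $\bar w$ by $m_i/2$ changes the average of $\Delta$ by $O(L^{-1/2})$. Replacing the mean over $l$ by its conditional expectation costs at most $L^{-1/2}$ in $L^1$.

Let $n\to\infty$, then $L\to\infty$, then $\xi\to0$. By exchangeability of the pairs,
$$\mathbb E\big[e^{\imath x^\top(w-m_i/2)}\mid\mathcal G_i,X_N\big]=e^{-\|\theta\|^2(s_i^2+\sigma^2)/8}+o_{\mathbb P}(1).$$
Divide by the factor $e^{-\sigma^2\|x\|^2/8}$ contributed by $z^\dagger$, and replace $\theta$ by $2\theta$. ∎

## Appendix C. Proof of Theorem 2.1

For a rule $S$, let $S^x$ stop at time zero with probability $x$ and follow $S$ otherwise. Then
$$D_{S^x}(\gamma)=D_S(\gamma)-x\,\mathbb E[\mu_\gamma^2;S>\gamma].\tag{C.1}$$
This operation preserves admissibility, so
$$f^\circ(u)\le f^\circ(u+x(1-u))\le f^\circ(u)+x.$$
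Hence $f^\circ$ is continuous on $(0,1)$, as are $f_0$ and $\underline f$.

The law of $\mu_\gamma$ has no atom at zero, and it is continuous in $\gamma$ on the compact interval $[\gamma_0,\sigma^{-2}]$. On that interval, the expectation in (C.1) is therefore bounded away from zero whenever $\mathbb P(S>\gamma)$ is.

For (a) and (b), fix $u\in(0,1)$. We claim that each limit point in Lemma A.1 satisfies
$$f_i\ge f(u_i)-O(\alpha+1/J)\quad\text{whenever }|u_i-u|=O(1/J),\tag{C.2}$$
with $f=f_0$ in (a) and $f=f^\circ$ in (b).

This claim suffices. Apply it at the last grid step with $\mathrm{TPP}(t_i)<u$, and let $\alpha\to0$ and $J\to\infty$. We get $\mathrm{FPR}\ge f(u)-o_{\mathbb P}(1)$ by the time the power reaches $u$. Since FPR is nondecreasing along the path, finitely many values of $u$ give the uniform statement, and $f_0$ may be replaced by $\underline f$.

**Part (a).** A fraction $1-u_i$ of the signals has not stopped by $\gamma_i$, so $\mathbb E[\beta^2;S>\gamma_i]\ge\epsilon\,e(u_i)$. The state equation and (A.1) give $\gamma_i\le\delta/(\epsilon\,e(u_i))$. By the Neyman–Pearson lemma,
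$$\mathbb P(S\le\gamma_i\mid\beta=b)\le\Phi\big(|b|\sqrt{\gamma_i}+\Phi^{-1}(f_i)\big).$$
Averaging over $b\sim\Pi^\star$ and comparing with (2.1) yields $f_i\ge f_0(u_i)$.

**Part (b).** Let $\Psi(\gamma)=\sigma^2+D_S(\gamma)/\delta-1/\gamma$. Between consecutive values of $S$, the stopped event does not change. There, (A.2) gives
$$\Psi'(\gamma)=\gamma^{-2}-\delta^{-1}\mathbb E[v_\gamma^2;S\le\gamma]\ge0,$$
because $\delta\ge\delta_\Pi$. At each $\gamma_l$, the function $\Psi$ drops by at most $M^2/(J\delta)$. By the state equation and (A.1), it lands at or below $\alpha M^2/\delta$. Thus
$$\Psi\le(\alpha+1/J)M^2/\delta\quad\text{on }(0,\gamma_J].$$

For $\gamma\le\gamma_i$ we have $\mathbb P(S>\gamma)\ge\epsilon(1-u_i)$. By (C.1), the pair $(S^x,\gamma_i)$ is then admissible for some $x=O(\alpha+1/J)$. Its power is at least $u_i$, and its false positive rate is at most $f_i+x$. This proves (C.2).

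**Part (c).** We use state evolution for AMP [8], with memory included by stacking iterates as in [12, Remark 4.1]. For bounded Lipschitz functions $F_k$, set $\hat\beta^0=0$ and
$$r^k=y-X\hat\beta^k+\sum_{l<k}c_{kl}r^l,\qquad h^k=X^\top r^k+\hat\beta^k,\qquad\hat\beta_j^{k+1}=F_k(h_j^0,\dots,h_j^k,\omega_j).$$
Then the empirical law of $(\mathbf 1\{\beta_j\neq0\},\beta_j,\omega_j,h_j^0,\dots,h_j^k)$ converges weakly, in probability, to that of $(\mathbf 1\{\beta\ne0\},\beta,\omega,\beta+W_0,\dots,\beta+W_k)$. Here $W$ is centered Gaussian and independent of $(\beta,\omega)$, and
$$\mathbb EW_kW_l=\sigma^2+\delta^{-1}\mathbb E(\beta-\hat\beta^k)(\beta-\hat\beta^l),\qquad c_{kl}=\delta^{-1}\mathbb E\,\partial_lF_{k-1},$$
with expectations taken in this scalar model.

Choose an admissible $(S,\Gamma)$ that nearly attains $f^\circ(u)$. Since $f^\circ(u)\le u<1$, we may assume $\mathbb P(S>\Gamma)>0$. We may also assume $\Gamma\ge\gamma_0$, by forbidding stops after the original horizon.

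Replace $S$ by $S^x$ for a small $x>0$. The power now exceeds $u$, and (2.2) holds with uniform slack on $[\gamma_0,\Gamma]$. The recursion
$$g_0=\gamma_0,\qquad1/g_{k+1}=\sigma^2+D_S(g_k)/\delta$$
therefore increases and reaches or passes $\Gamma$ in finitely many steps. We end it there.

Brownian bridges do not depend on the drift, so they can be simulated from $\omega$. The events $E_k=\{S\le g_k\wedge\Gamma\}$ can thus be realized as functions of $(Y_{g_0},\dots,Y_{g_k},\omega)$.

First consider the scalar recursion with $F_k=\mu_{g_k}\mathbf 1_{E_k}$, evaluated at $Y_{g_l}=g_lh^l$. We show by induction that $(g_kh^k)_k$ has the law of $(Y_{g_k})_k$, jointly with $\beta$. For $l\le k$, the difference $\hat\beta^k-\hat\beta^l$ is supported on $E_{k-1}$, where $\beta-\hat\beta^k$ is conditionally centered. Hence
$$\mathbb EW_kW_l=\sigma^2+D_S(g_{k-1})/\delta=1/g_k,$$
which is the required covariance.

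To meet the Lipschitz condition, replace $\mathbf 1_{E_k}$ by a Lipschitz function $\chi_k$ with values in $[0,1]$. Take $\chi_k=1$ on a compact subset of $E_k$, and $\chi_k=0$ near a compact subset of its complement. Let these compact sets carry probability tending to one. The covariance above is nonsingular, so by induction the scalar laws converge in total variation to the ideal ones.

In round $k$, admit every remaining column with $\chi_k>0$. The vector $r^k$ depends only on $y$ and the admitted columns, and a waiting column is tested only through its own values $X_j^\top r^l$ and its label. This is therefore a forward procedure in the sense of Section 2.1. Its final TPP exceeds $u$, and its final FPR is at most $f^\circ(u)$ plus an arbitrarily small constant. This proves (c). Together with (a), it also gives $q^\circ\ge\underline q$. ∎

## Appendix D. Optimizing the Trade-off

We prove Theorem 2.2. By scaling, take $M=1$. Then $\mu_\gamma$ is the posterior probability of a signal, and $v_\gamma=\mu_\gamma(1-\mu_\gamma)$.

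**The bound on $\delta_\Pi$.** Let $\phi_0$ and $\phi_1$ be the densities of $Y_\gamma$ under $\beta=0$ and $\beta=1$. The marginal density of $Y_\gamma$, multiplied by $\sqrt{v_\gamma}$, equals $\sqrt{\epsilon(1-\epsilon)\phi_0\phi_1}$. Also $\sqrt{\phi_0\phi_1}\le e^{-\gamma/8}/\sqrt{2\pi\gamma}$, and $d\mu=\mu(1-\mu)\,dy$. Therefore
$$\gamma^2\,\mathbb Ev_\gamma^2\le\sqrt{\epsilon(1-\epsilon)}\;\frac{\gamma^{3/2}e^{-\gamma/8}}{\sqrt{2\pi}}\int_0^1\sqrt{\mu(1-\mu)}\,d\mu.$$
The integral equals $\pi/8$. The right side is largest at $\gamma=12$, where it is less than $1.46\sqrt{\epsilon(1-\epsilon)}$.

**Existence of the boundary.** Constraint (2.2) reads
$$\mathbb E[\mu_\gamma^2;S>\gamma]\le G(\gamma):=\delta/\gamma-\delta\sigma^2-\mathbb Ev_\gamma.$$
The function $G$ is continuous. By (A.2) and $\delta\ge\delta_\Pi$, it is nonincreasing on $(0,\sigma^{-2}]$. Moreover, $G(\gamma_0)=\mathbb E\mu_{\gamma_0}^2$ and $G(\bar\gamma)=0$.

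Since $\mu^2$ is a submartingale with atomless marginals, on any finite grid we can choose upper thresholds successively so that equality holds at each grid point. Let the mesh tend to zero. Along a subsequence, the closed stopping regions converge, in the sense of Kuratowski, to the epigraph of a lower semicontinuous function $\vartheta$.

A path lying strictly below $\vartheta$ on $[\gamma_0,\gamma]$ survives to time $\gamma$ on all sufficiently fine grids. A path that strictly exceeds $\vartheta$ before $\gamma$ is stopped by time $\gamma$ on all sufficiently fine grids. The maximum of $Y-\vartheta$ over $[\gamma_0,\gamma]$ equals zero with probability zero, as one sees by conditioning on the increments after $\gamma_0$. Hence
$$\mathbb E[\mu_\gamma^2;S^\circ>\gamma]\le G(\gamma)\le\mathbb E[\mu_\gamma^2;S^\circ\ge\gamma].$$

Equality on the left holds outside a countable set, and then everywhere by right continuity. Since $G$ is continuous, $S^\circ$ has no atoms. Its power rises continuously from $0$ toward $1$.

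**Optimality.** For $r\in\{0,1,2\}$, write $S\preceq_rS'$ at time $\gamma$ if
$$\mathbb E[\mu_\gamma^r;S>\gamma,\mu_\gamma\le c]\le\mathbb E[\mu_\gamma^r;S'>\gamma,\mu_\gamma\le c]\quad\text{for all }c.$$
The inequality extends from indicators to nonnegative nonincreasing functions of $\mu_\gamma$. In particular, $\preceq_2$ implies $\preceq_1$, which implies $\preceq_0$. For $r=1,2$, the order is preserved in two situations.

*(i) Time passes and $S'$ does not stop.* Write $\mu'$ for the later posterior probability. It suffices to show that $x^{-r}\mathbb E[\mu'^r;\mu'\le c\mid\mu_\gamma=x]$ is nonincreasing in $x$. Factor it as
$$\frac{\mathbb E[\mu'^r;\mu'\le c\mid x]}{\mathbb E[\mu'^r\mid x]}\cdot\frac{\mathbb E[\mu'^r\mid x]}{x^r}.$$
The first factor is nonincreasing because the Gaussian kernel has a monotone likelihood ratio. The second factor equals one when $r=1$. When $r=2$, it equals $\mathbb E[\Lambda/(1-x+x\Lambda)\mid\beta=1]$, where $\Lambda$ is the likelihood ratio of the increment. This is convex in $x$, at least one by Jensen's inequality, and equal to one at $x=1$. So it is nonincreasing.

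*(ii) $S'$ stops exactly the survivors above a threshold, and its remaining $\mu^r$-mass is at least that of $S$.* For $c$ below the threshold, the right side of the defining inequality is unchanged. For $c$ above it, the right side is the total remaining mass.

It follows that $S\preceq_rS^\circ$ persists over any compact time interval on which the total $\mu^r$-mass of $S^\circ$ is at least that of $S$. Indeed, monitoring $\vartheta$ at only finitely many times increases the surviving mass, so (i) and (ii) apply. Then let the monitoring times increase to a countable set over which the graph of $\vartheta$ is dense in its full graph. By continuity of paths, the survival events decrease to that of $S^\circ$, up to a null set.

Now let $(S,\Gamma)$ be admissible with power below one. As in Appendix C, assume that $\Gamma\ge\gamma_0$ and that $S$ never stops after $\Gamma$. Since $G(\Gamma)>0$, we have $\Gamma<\bar\gamma$.

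At time $\gamma_0$, the rule $S^\circ$ has not stopped, so $S\preceq_2S^\circ$. Admissibility carries this relation to time $\Gamma$, where $S\preceq_1S^\circ$ follows. Let $\Gamma'\ge\Gamma$ be the first time at which $S^\circ$ has the same power as $S$. The $\mu$-mass is the probability of being a surviving signal, so $\preceq_1$ persists until $\Gamma'$.

At $\Gamma'$ we therefore have $S\preceq_0S^\circ$. The two rules leave the same mass of signals, so $S^\circ$ leaves at least as many nulls. Since $(S^\circ,\Gamma')$ is admissible, it is optimal. Rules with power one stop every null and need not be considered. ∎

## Appendix E. Proof of Theorem 3.1

Write $\ell=\log(1/\epsilon)$.

**Part (a).** Choose $x$ with $\mathbb E[\Pi^{\star2};|\Pi^\star|\le x]>Cx^2$, and put $u_0=\mathbb P(|\Pi^\star|>x)$. For $v$ slightly larger than $u_0$, we still have $e(v)>Cx^2$. By (2.1),
$$v-u_0\le\Phi\Big(x\sqrt{2C\ell/e(v)}+\Phi^{-1}(f_0(v))\Big).$$
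Hence $f_0(v)\ge\epsilon^{Cx^2/e(v)+o(1)}$, and so $f_0(v)/\epsilon\to\infty$. This gives $\underline q(u)\to1$ for all $u\ge v$. For constant magnitudes, take $x=|\Pi^\star|$.

**Part (b).** Choose $a>0$ with $(1+a)^4\rho<C$. For $0\le k\le k_0$, with $k_0$ fixed, set
$$g_k=(1+a)^k\gamma_0,\qquad x_k^2=2(1+a)\ell/g_k.$$
Since $\gamma_0\sim2C\ell/\mathbb E\Pi^{\star2}$, each $x_k$ has a positive limit, and these limits decrease geometrically in $k$.

Let $S$ be the first $g_k$ at which $|Y_{g_k}|>g_kx_k$. A null stops with probability at most $2(k_0+1)\epsilon^{1+a}=o(\epsilon)$. Signals with $|\beta|>(1+a)x_k$ have stopped by $g_k$ with probability tending to one, uniformly in $\beta$. In particular, the power at $g_{k_0}$ eventually exceeds $u$ if $k_0$ is large.

To bound the risk, estimate $\beta$ on $\{S\le g_k\}$ by $Y_{g_k}/g_k$ clipped to $[-M,M]$. Stopped signals contribute at most $\epsilon/g_k=o(\epsilon)$, and stopped nulls contribute $o(\epsilon)$. By the definition of $\rho$,
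$$D_S(g_k)\le\epsilon\big(\rho(1+a)^2x_k^2+o(1)\big).$$
The risk is nonincreasing in time. For $\gamma\in[g_k,g_{k+1}]$, we therefore have
$$\gamma\big(\sigma^2+D_S(\gamma)/\delta\big)\le(1+a)^4\rho/C+o(1)<1.$$
So $(S,g_{k_0})$ is admissible for small $\epsilon$. Thus $f^\circ(u)=o(\epsilon)$, and $q^\circ(u)\to0$. ∎
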